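# The Round Complexity of Preprocessing for Satisfiability in Pearl's Causal Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A formula in Pearl's Causal Hierarchy can impose very many constraints on few variables. We ask how much of it a polynomial-time preprocessor must reveal to an unbounded solver, and how often the two must talk. For linear probabilistic formulas $\phi$ over $n$ binary variables with at most $q$ atoms per term, we find a threshold at $n^q$ rounds. With $O(n^q\log|\phi|)$ rounds, a randomized preprocessor needs to send only $\mathrm{poly}(n)$ bits. With $n^{q-\varepsilon}$ rounds, even $|\phi|^{1-\varepsilon}\mathrm{poly}(n)$ bits do not suffice, unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$. Under the same assumption the problem has no polynomial kernel, although it has a deterministic polynomial Turing kernel with only $\mathrm{poly}(n)$ queries. We also classify the other eight standard fragments of the hierarchy. Our main tool is a strict round hierarchy for oracle communication protocols.

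## 1 Introduction

Pearl's Causal Hierarchy (PCH) [18] sorts statements about a system of random variables by their *depth*. They may concern observations ($\mathsf{prob}$), interventions ($\mathsf{causal}$), or several hypothetical worlds at once ($\mathsf{counterfact}$). They also differ in *breadth*: an inequality may compare two probabilities ($\mathsf{base}$), two sums of probabilities ($\mathsf{lin}$), or two polynomials in probabilities ($\mathsf{poly}$). This gives nine problems $\mathrm{SAT}^{\ast}_{\circledast}$, each asking whether a set of inequalities has a model.

Ganian, Gründel and Wietheger [9] recently showed that the linear fragments are fixed-parameter tractable in the number $n$ of variables plus the domain size $d$. It is natural to ask whether they can also be *preprocessed* to size $\mathrm{poly}(n+d)$. A single unrestricted term can contain a whole CNF formula, so we bound the number of atoms per term by a constant $q\ge2$.

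The analogous restriction makes the question trivial for Boolean satisfiability, where one deletes duplicate clauses. Here there are only $O((nd)^q)$ distinct terms, but they can be combined into exponentially many inequalities. Yet few of the inequalities matter. By Helly's theorem, an unsatisfiable linear probabilistic formula has an unsatisfiable subformula with $O((nd)^q)$ constraints. The difficulty is that the preprocessor cannot tell which ones these are. It may instead submit some constraints to a solver, inspect the answer, and submit more. *How many rounds must this conversation last?*

**Contributions.** We use the oracle communication protocols of Dell and van Melkebeek [4]. The *cost* of a protocol is the number of bits the preprocessor sends, so a kernel is a one-round protocol. Our first set of results determines the exponent of the number of rounds.

> For terms of size at most $q$, $\mathrm{SAT}^{\mathsf{lin}}_{\mathsf{prob}}$ has
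>
> **(1)** a deterministic polynomial Turing kernel with $\mathrm{poly}(n+d)$ queries, and
>
> **(2)** randomized protocols with $O((nd)^q\log|\phi|)$ rounds and cost $\mathrm{poly}(n+d)$, or with $O((nd)^q/\varepsilon)$ rounds and cost $|\phi|^{\varepsilon}\mathrm{poly}(n+d)$.
>
> Unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, already for $d=2$ it has
>
> **(3)** no randomized protocol with $n^{q-\varepsilon}\,\mathrm{polylog}|\phi|$ rounds and cost $|\phi|^{1-\varepsilon}\mathrm{poly}(n)$.

Result **(3)** is our main contribution. The usual route to kernel lower bounds, an OR-composition, cannot give even its one-round case. Such a composition would exclude polynomial cost for any number of rounds [4], contrary to **(1)**.

Our second set of results covers the remaining fragments.

> **(4)** All $\mathsf{base}$ fragments have polynomial kernels.
>
> **(5)** Results (1) and (2) extend to $\mathrm{SAT}^{\mathsf{lin}}_{\mathsf{counterfact}}$ if the causal order is given.
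>
> **(6)** Unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, neither $\mathrm{SAT}^{\mathsf{lin}}_{\mathsf{causal}}$ nor $\mathrm{SAT}^{\mathsf{poly}}_{\mathsf{prob}}$ has a deterministic protocol of cost $|\phi|^{1-\varepsilon}\mathrm{poly}(n+d)$.

| | $\mathsf{base}$ | $\mathsf{lin}$ | $\mathsf{poly}$ |
|---|---|---|---|
| $\mathsf{prob}$ | one round | **about $n^q$ rounds** | impossible |
| $\mathsf{causal}$, $\mathsf{counterfact}$ | one round | impossible; about $n^q$ rounds if the order is given | impossible |

*Table 1. Rounds needed for cost $\mathrm{poly}(n)$ when $d=2$, assuming $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$. "About" refers to randomized protocols and hides factors $n^{\varepsilon}$ and $\log|\phi|$. The other entries refer to deterministic protocols.*

**Proof Techniques.** Results **(1)**, **(2)** and **(5)** adapt known algorithms. These are the ellipsoid method [13], whose use for probabilistic satisfiability goes back to [11], and Clarkson's reweighting algorithm [3] with the faster weight growth of Assadi, Karpov and Zhang [1]. Result **(6)** reuses a gadget of [9].

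For **(3)**, we consider a version of pointer chasing [16, 17] in which each pointer is hidden in the answers to a few NP questions. We show that a chain of $R$ pointers needs $R$ rounds, and then pack $n^{q-\varepsilon}$ pointers into $n$ variables. Classical round elimination does not apply, because the preprocessor holds the entire input and is limited only by its running time.

We therefore begin with an input in which all questions have negative answers, and plant one pointer per round. Before the pointer is planted, an entropy argument shows that the messages say little about a random target. We express this as a lower bound on a count, which a nondeterministic circuit can verify. Such a property must survive the planting, or else it would certify negative answers.

Several ingredients have precedents. Hard-wiring negative instances as advice is due to Fortnow and Santhanam [8]. Combining an entropy bound with minimax and sampling follows Drucker [5]. Haitner, Mahmoody and Xiao [14] use set-size protocols to simulate an interactive oracle.

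**Related Work.** The $\mathsf{base}$ and $\mathsf{lin}$ fragments are NP-complete at every depth [6, 15]. Results **(1)** and **(6)** thus separate two layers that have the same classical complexity. Gaspers and Szeider [10] study preprocessing for other reasoning problems.

The standard kernel lower bounds either concern a single message [2, 5, 8] or are insensitive to the number of rounds [4]. For deterministic single-message compression, their hypothesis was recently weakened to $\mathsf{NP}\ne\mathsf{coNP}$ [20]. Fluschnik, Heeger and Hermelin [7] bound the number of queries of Turing kernels. Witteveen, Bottesch and Torenvliet [19] separate adaptive from non-adaptive Turing kernels for a problem built by diagonalization. The round lower bounds for linear programming in [1] rely on splitting the input between players. We know of no earlier result that forces polynomially many rounds of preprocessing for a natural problem.

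## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$. Throughout, $q\ge2$ is a constant and $0<\varepsilon<1$.

**Syntax and Semantics.** We follow [9]. There are $n$ variables over a domain $D$ of size $d$, and an *atom* has the form $V=v$. A $\mathsf{prob}$ event is a Boolean combination of atoms. A $\mathsf{causal}$ event $[\gamma]\,\alpha$ consists of a $\mathsf{prob}$ event $\alpha$ and an *intervention* $\gamma$, which is a consistent and possibly empty conjunction of atoms. A $\mathsf{counterfact}$ event is a Boolean combination of $\mathsf{causal}$ events.

A *term* is the probability of an event, and its *size* is its number of atoms. A formula $\phi$ is a set of weak inequalities of the permitted breadth, and $|\phi|$ is the length of the instance. Coefficients are written as repeated sums. The constants $0$ and $1$ are terms of size two.

A *model* consists of an order on the variables, a finite distribution on hidden values, and a function for each variable. The function computes the variable from its predecessors and the hidden value. An intervention replaces some of these functions by constants.

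We write $q\text{-}\mathrm{SAT}^\ast_\circledast$ for satisfiability with terms of size at most $q$. In $q\text{-}\mathrm{ordSAT}^\ast_\circledast$, the order of the model is prescribed in the input. The order is irrelevant at depth $\mathsf{prob}$, where a model amounts to a distribution on $D^n$.

**Oracle Communication.** Alice holds the input and runs in polynomial time. Bob is deterministic and computationally unbounded, and he sees only her messages. A *round* is a message from Alice followed by a reply from Bob, and his last reply is the verdict. A verdict reached by Alice can be announced in one extra round. The *cost* is the worst-case number of bits Alice sends. In a *randomized* protocol Alice tosses coins, and the verdict must be correct with probability at least $2/3$.

A *polynomial Turing kernel* decides a problem in polynomial time using queries to the same problem whose size is polynomial in the parameter.

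**Fact 1** (Dell and van Melkebeek [4]). *Unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, there is no deterministic protocol*

*(a) of cost $O(r^{k-\varepsilon})$ for $k$-CNF satisfiability on $r$ variables, where $k\ge3$; or*

*(b) of cost $O(M\log M)$ that decides whether one of $M$ strings of length at most $t$ lies in a fixed NP-hard language, where $M=M(t)$ is polynomially bounded.*

**Certifying Counts.** Let $F$ be a function with nonnegative integer values. A nondeterministic circuit *$\delta$-certifies* $F$ if it accepts $(x,g)$ whenever $F(x)\ge g$ and rejects $(x,g)$ whenever $F(x)<(1-\delta)g$. Here $g$ is a positive integer in binary. The following is the set lower bound protocol, with its coins fixed as in the proof of $\mathsf{AM}\subseteq\mathsf{NP/poly}$.

**Fact 2** (Goldwasser and Sipser [12]). *If $C$ is a nondeterministic circuit of size $S$, then $x\mapsto|\{v: C\text{ accepts }(x,v)\}|$ is $\delta$-certified by a nondeterministic circuit of size $\mathrm{poly}(S/\delta)$.*

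## 3 Preprocessing for Languages of PCH and Structural Insights

We first treat the fragments in which interaction plays no role.

**Observation 3.** *After polynomial-time normalization, there are $O((nd)^q)$ possible terms of size at most $q$. In particular, $q\text{-}\mathrm{SAT}^{\mathsf{base}}_\circledast$ has a kernel with $O((nd)^{2q})$ constraints at every depth.*

*Proof.* Remove double negations and redundant empty conjuncts. A term is then determined by one of constantly many shapes and at most $q$ atoms. A $\mathsf{base}$ constraint is a pair of terms, so deleting duplicates gives the kernel. ∎

**Observation 4.** *Consider a Boolean circuit with a binary variable for each input and gate. Linearly many $\mathsf{base}$ constraints at depth $\mathsf{prob}$, with terms of size at most two, express that all gates are almost surely evaluated correctly.*

*Proof.* For $Z=\neg X$, require $\Pr(Z=b\wedge X=b)=0$ for both values $b$. For $Z=X\wedge Y$, require
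$$\Pr(Z=1\wedge X=0)=0,\qquad \Pr(Z=1\wedge Y=0)=0,\qquad \Pr(Z=1)=\Pr(X=1\wedge Y=1).\qquad∎$$

This explains why we parameterize by $n$ and not by the primal treewidth used in [9]. Encode $M$ circuits on disjoint variables, with outputs $O_j$, and add $\sum_j\Pr(O_j=1)\ge1$. The result is satisfiable exactly if some circuit is. No term mixes two circuits, so the primal treewidth does not grow with $M$. Fact 1(b) then excludes deterministic protocols whose cost is polynomial in $d$ and the treewidth.

**Theorem 5.** *Let $c$ be a constant. Unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, neither $2\text{-}\mathrm{SAT}^{\mathsf{lin}}_{\mathsf{causal}}$ nor $2\text{-}\mathrm{SAT}^{\mathsf{poly}}_{\mathsf{prob}}$ has a deterministic protocol of cost $O(|\phi|^{1-\varepsilon}n^c)$, even if $d=2$.*

*Proof.* Take a $k$-CNF formula on $r$ variables without duplicate clauses. Introduce a binary variable $V_\lambda$ for every literal $\lambda$, and require $\sum_{\lambda\in C}\Pr(V_\lambda=1)\ge1$ for every clause $C$. For every literal $\lambda$, add

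- $\Pr([V_\lambda=1]\,V_{\neg\lambda}=1)=0$ in the causal case, as in [9];
- $\Pr(V_\lambda=1)\cdot\Pr(V_{\neg\lambda}=1)=0$ in the polynomial case.

In any model, one variable of each complementary pair is almost surely $0$. In the causal case this holds for the earlier one, since intervening on the later one cannot affect it. Declaring these literals false satisfies every clause.

Conversely, take a satisfying assignment. Put the variables of false literals first and set them to $0$. Define each remaining variable as the negation of its partner. This is a model.

We have $n=2r$ and $|\phi|=O(r^k\log r)$. For $k\ge\max\{3,(c+2)/\varepsilon\}$, the assumed protocol therefore has cost $O(r^{k-1})$, contradicting Fact 1(a). ∎

## 4 Linear Inequalities with Many Rounds

Once the order is fixed, the attainable probabilities form a convex set. This is enough for Results **(1)**, **(2)** and **(5)**.

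**Theorem 6.** *Both $q\text{-}\mathrm{SAT}^{\mathsf{lin}}_{\mathsf{prob}}$ and $q\text{-}\mathrm{ordSAT}^{\mathsf{lin}}_{\mathsf{counterfact}}$ have*

*(a) a deterministic polynomial Turing kernel with $\mathrm{poly}(n+d)$ queries;*

*(b) a randomized protocol with $O((nd)^q\log|\phi|)$ rounds and cost $\mathrm{poly}(n+d)$;*

*(c) a randomized protocol with $O((nd)^q/\varepsilon)$ rounds and cost $|\phi|^\varepsilon\mathrm{poly}(n+d)$.*

*Proof.* Fix the prescribed order, or any order at depth $\mathsf{prob}$. List the $N=O((nd)^q)$ normalized terms. Let $K\subseteq\mathbb R^N$ be the convex hull of their value vectors in deterministic models with this order.

Fixing the hidden value makes a model deterministic, and a hidden variable can choose among deterministic models. Hence $K$ is exactly the set of value vectors of all models with this order. Each constraint of $\phi$ is a halfspace with integer coefficients of absolute value at most $|\phi|$. We must decide whether these halfspaces have a common point in $K$.

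The vertices of $K$ have witnesses of length $\mathrm{poly}(n+d)$ that can be checked in polynomial time (cf. [15]). A witness gives an assignment $x_\gamma\in D^n$ for each of the at most $qN$ interventions $\gamma$ in the terms. It must satisfy two conditions:

- $x_\gamma$ agrees with $\gamma$;
- if neither $\gamma$ nor $\gamma'$ sets $V$, and $x_\gamma$ and $x_{\gamma'}$ agree before $V$, then they agree on $V$.

These conditions say precisely that the functions of the model can be defined consistently. If $\log|\phi|$ exceeds the witness length, Alice enumerates all witnesses and solves a linear program herself. We may thus assume $\log|\phi|\le\mathrm{poly}(n+d)$.

(a) We use the following result [13, Theorem 6.4.9]. For a polytope in $\mathbb R^N$ definable by inequalities of bit length at most $b$ each, linear optimization (including the emptiness test) and separation reduce to each other. The reductions take time polynomial in $N$, $b$ and the length of the query.

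As a $0/1$-polytope, $K$ has $b=\mathrm{poly}(N)$. Binary search over witnesses optimizes over $K$ with polynomially many NP queries, so the same holds for separation. Alice separates over the intersection of $K$ with the constraints by first scanning $\phi$ and then separating over $K$. She thereby decides emptiness with $\mathrm{poly}(n+d)$ scans and $\mathrm{poly}(n+d)$ NP queries of size $\mathrm{poly}(n+d)$. Observation 4 turns each query into an instance of our problem.

(b, c) For a multiset $G$ of constraints, let $x(G)$ be the lexicographically least point of $K$ that satisfies $G$, or $\infty$ if there is none. This value is monotone in $G$, and it has $\mathrm{poly}(n+d)$ bits.

Every $G$ has a *basis*, meaning a submultiset of size at most $N+1$ with the same value. Indeed, the convex sets $\{x\in K: x<_{\rm lex}x(G),\ x\text{ satisfies }C\}$ for $C\in G$ have empty intersection, so Helly's theorem applies.

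Let $\rho\ge8$ be an integer, and give every constraint weight $1$. In each round, Alice sends a multiset $G$ of $h=2\rho(N+1)^2$ constraints, drawn independently in proportion to their weights. Bob returns $x(G)$. Then:

- If $x(G)=\infty$, Alice rejects.
- If $x(G)$ violates no constraint of $\phi$, she accepts.
- Otherwise, if the violated constraints carry at most a $1/(\rho(N+1))$ fraction of the weight, she multiplies their weights by $\rho$. We call this an *update*.

Among $h+1$ samples, at most $N+1$ change the value when deleted, since each such sample lies in every basis. By symmetry, the expected violated fraction is at most $(N+1)/(h+1)$, where we count it as zero if $x(G)=\infty$. By Markov's inequality, each round gives a verdict or an update with probability at least $1/2$.

Fix a basis $G^*$ of $\phi$. If a point $x(G)$ satisfies $G^*$, then $x(G)\ge_{\rm lex}x(G^*)=x(\phi)\ge_{\rm lex}x(G)$, so Alice accepts. Every update therefore multiplies some weight in $G^*$ by $\rho$. It multiplies the total weight by at most $1+1/(N+1)$. After $j(N+1)$ updates we get $\rho^j\le|\phi|e^j$, and hence $j\le2\log_\rho|\phi|$.

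The expected number of rounds is thus $O(N(1+\log_\rho|\phi|))$. Stopping after four times this bound fails with probability at most $1/4$, which leaves room for approximating the samples with fair coins. Take $\rho=8$ for (b) and $\rho=\max\{8,\lceil|\phi|^\varepsilon\rceil\}$ for (c). ∎

## 5 Linear Inequalities with Few Rounds

We now show that the exponent $q$ in Theorem 6 is optimal. We first prove a lower bound for an auxiliary problem and then encode that problem by linear inequalities.

**Hidden Pointers.** Fix an NP-complete language $L\subseteq\{0,1\}^*$, and let $t,\ell,R$ be positive integers. An *address* is a string $a\in\{0,1\}^\ell$, and $B=2^\ell$ is the number of addresses.

A *block* $y$ consists of strings $y_{i,b}\in\{0,1\}^t$ for $i\in[\ell]$ and $b\in\{0,1\}$, so it has $p=2\ell t$ bits. It is *dead* if none of its strings lies in $L$. It *points to* $a$ if $y_{i,b}\in L$ holds exactly when $b=a[i]$.

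A *table* $X$ holds a block $X_{k,a}$ in each *cell* $(k,a)$, where $k\in[R]$ is the *layer* and $a$ is an address. Suppose there are addresses $a_1=0^\ell,a_2,\dots,a_R$ such that $X_{k,a_k}$ points to $a_{k+1}$ for every $k<R$. We then call $X$ *open* if $X_{R,a_R}$ points to some address $a_{R+1}$, and *closed* if $X_{R,a_R}$ is dead.

Open tables can be recognized in $R$ rounds with about $p$ bits per round: Alice sends the current block and Bob decodes it. We will show that $R-1$ rounds require messages of length $\Omega(B/R^6)$. Our complexity assumption enters only through the next lemma.

**Lemma 7.** *Assume $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$, and let $c$ be a constant. For infinitely many $t$ there are distributions $\mu_0$ on $\{0,1\}^t\setminus L$ and $\mu_1$ on $\{0,1\}^t\cap L$ such that every nondeterministic circuit $C$ of size at most $t^c$ satisfies*
$$\Pr_{\mu_0}[C\text{ accepts}]\le\Pr_{\mu_1}[C\text{ accepts}]+t^{-c}.$$

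*Proof.* Suppose that no such pair exists for any large $t$. We build polynomial-size nondeterministic circuits for the complement of $L$. Lengths at which one of the two sets is empty are trivial.

At any other length, consider the following game. One player picks $x_0\notin L$ and $x_1\in L$. The other picks a circuit $C$ of size at most $t^c$ and gains $C(x_0)-C(x_1)$. The payoff depends on a mixed strategy of the first player only through its two marginals, so the value is at least $t^{-c}$.

By the minimax theorem, there is a distribution on circuits under which the acceptance probability of every $x_0$ exceeds that of every $x_1$ by at least $t^{-c}$. By Hoeffding's inequality, some list of $O(t^{2c+1})$ circuits approximates all $2^t$ acceptance probabilities within $t^{-c}/3$. Hence $x\notin L$ holds exactly if at least a certain number of the listed circuits accept $x$. This condition can be verified nondeterministically. ∎

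**Theorem 8.** *Let $R\ge2$, $\ell\ge1$ and $s\ge1$ be functions of $t$ such that $B=2^\ell$ is polynomially bounded and $B\ge10^{11}R^6s$ for large $t$. Unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, no randomized protocol in which Alice sends $R-1$ messages of $s$ bits accepts all open tables and rejects all closed tables for all large $t$.*

*Proof.* Suppose there is such a protocol. Put $\delta=1/(100R)$ and $\theta=\delta2^{-sR}$. Since $\ln(1/\theta)\le6sR$, we have
$$\frac{\ln(1/\theta)}{2\delta^4}\le\delta B.\tag{1}$$

All circuits constructed below have size bounded by a polynomial in $t$ that depends only on the protocol and the parameters. Choose $c$ so that $t^c$ exceeds this polynomial and $\ell t^{-c}\le\delta$. Then fix a large $t$ and distributions $\mu_0,\mu_1$ from Lemma 7.

*Planting a pointer.* Let $\nu_\bot$ draw all strings of a block independently from $\mu_0$. Let $\nu_a$ do the same, except that it draws the strings $y_{i,a[i]}$ from $\mu_1$. Thus $\nu_\bot$ produces dead blocks, and $\nu_a$ produces blocks that point to $a$. Exchanging one string at a time shows that a nondeterministic circuit of size at most $t^c$ loses at most $\delta$ in acceptance probability when $\nu_\bot$ is replaced by $\nu_a$.

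Suppose such a circuit $2\delta$-certifies a function $F$ on blocks. Then for every $g$,
$$\Pr_{\nu_\bot}[F\ge g]\le\Pr_{\nu_a}[F\ge(1-2\delta)g]+\delta.$$
Summing over $g\in[W]$ gives $\mathbb E_{\nu_\bot}\min\{W,F\}\le\mathbb E_{\nu_a}F/(1-2\delta)+\delta W$. Hence, for every integer $W\ge0$,
$$\mathbb E_{\nu_a}F\ \ge\ \mathbb E_{\nu_\bot}\min\{W,F\}-3\delta W.\tag{2}$$

*Robust counts.* A small circuit may be unable to sample $\nu_\bot$. We therefore give each cell $u$ a list $\Lambda_u$ of $M$ dead blocks, where $M$ is a power of two. The lists will be chosen in Claim A. An *outcome* consists of Alice's coins and an index $\iota_u\in[M]$ for every cell. Let $\Omega$ be the number of outcomes.

A *partial table* $\sigma$ assigns blocks to some cells. An outcome completes it by placing $\Lambda_u[\iota_u]$ in every unassigned cell $u$. We write $\sigma[u\mapsto y]$ for $\sigma$ extended by the block $y$ in cell $u$.

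For a sequence $\tau$ of at most $R-1$ messages, let $z(\tau\mid\sigma)$ be the number of outcomes for which Alice's messages on the completed table begin with $\tau$. For an unassigned cell $u$, define the *robust count* $w(\tau\mid\sigma,u)$ as the largest integer $W$ such that
$$z\big(\tau\mid\sigma[u\mapsto\Lambda_u[i]]\big)\ge W\quad\text{for at least }(1-\delta)M\text{ indices }i.$$
Informally, this is the weight that $\tau$ retains for almost every dead content of $u$.

**Claim A.** *There are lists of length $M=\mathrm{poly}(t)$ such that, for all $\tau$, all $\sigma$ and all unassigned $u$,*
$$\Pr_{y\sim\nu_\bot}\big[z(\tau\mid\sigma[u\mapsto y])\ge w(\tau\mid\sigma,u)\big]\ge1-2\delta.$$

*Proof of the claim.* Draw all list entries independently from $\nu_\bot$. Fix $u$ and condition on the other lists. This determines all sets of the form $\{y: z(\tau\mid\sigma[u\mapsto y])\ge W\}$, because they do not depend on $\Lambda_u$.

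For fixed $\tau$ and $\sigma$ these sets are nested. In total there are therefore at most $2^{sR}(2^p+1)^{RB+1}=2^{\mathrm{poly}(t)}$ of them, a bound independent of $M$. The frequency of one such set in $\Lambda_u$ exceeds its $\nu_\bot$-measure by more than $\delta$ with probability at most $e^{-2\delta^2M}$.

For a suitable $M=\mathrm{poly}(t)$, a union bound gives lists for which this happens for no set and no cell. The set with $W=w(\tau\mid\sigma,u)$ has frequency at least $1-\delta$ by definition, so its measure is at least $1-2\delta$. ◁

Fix these lists. Below, $\mathbb E_a$ averages over a uniform address.

**Claim B.** *If $\sigma$ assigns no cell of layer $k$, then for every $\tau$,*
$$\mathbb E_a\min\big\{z(\tau\mid\sigma),\,w(\tau\mid\sigma,(k,a))\big\}\ \ge\ (1-2\delta)\,z(\tau\mid\sigma)-\theta\Omega.$$

*Proof of the claim.* Write $z=z(\tau\mid\sigma)$. We may assume $z\ge\theta\Omega$. Choose uniformly one of the outcomes counted by $z$, and let $P_u$ be the distribution of $\iota_u$. For $u$ in layer $k$,
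$$P_u(i)=\frac{z(\tau\mid\sigma[u\mapsto\Lambda_u[i]])}{Mz}.$$
By subadditivity of entropy, the relative entropies of the $P_u$ with respect to the uniform distribution sum to at most $\ln(\Omega/z)\le\ln(1/\theta)$.

Suppose $w(\tau\mid\sigma,u)<(1-\delta)z$. Then more than $\delta M$ indices have $P_u(i)<(1-\delta)/M$. So $P_u$ has total variation distance more than $\delta^2$ from uniform. By Pinsker's inequality, its relative entropy exceeds $2\delta^4$.

By (1), at most $\delta B$ cells of the layer are of this kind. The expectation is therefore at least $(1-\delta)^2z$. ◁

The next claim is the central step. It shows that robust counts survive one more message, provided that we move on to the target of a newly planted pointer.

**Claim C.** *Let $\tau$ consist of $k\le R-2$ messages, let $\sigma$ assign only cells in layers up to $k$, and let $u$ lie in layer $k+1$. Define*
$$G_a(y)=\sum_{m\in\{0,1\}^s}w\big(\tau m\mid\sigma[u\mapsto y],(k+2,a)\big).$$
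*Then $\ \mathbb E_a\,\mathbb E_{y\sim\nu_a}G_a(y)\ \ge\ (1-7\delta)\,w(\tau\mid\sigma,u)-2^s\theta\Omega$.*

*Proof of the claim.* Put $W=w(\tau\mid\sigma,u)$. We may assume $W>0$. Consider a block $y$ with $Z:=z(\tau\mid\sigma[u\mapsto y])\ge W$, and let
$$H_a=\sum_m\min\big\{z(\tau m\mid\sigma[u\mapsto y]),\ w(\tau m\mid\sigma[u\mapsto y],(k+2,a))\big\}.$$
The first arguments of these minima sum to $Z$. Thus $H_a\le Z$ and $H_a\le G_a(y)$, which gives $\min\{W,G_a(y)\}\ge(W/Z)H_a$. Claim B gives $\mathbb E_aH_a\ge(1-2\delta)Z-2^s\theta\Omega$. Consequently,
$$\mathbb E_a\min\{W,G_a(y)\}\ge(1-2\delta)W-2^s\theta\Omega.$$
By Claim A, such blocks $y$ have $\nu_\bot$-measure at least $1-2\delta$. Hence
$$\mathbb E_a\,\mathbb E_{\nu_\bot}\min\{W,G_a\}\ge(1-4\delta)W-2^s\theta\Omega.\tag{3}$$

It remains to $2\delta$-certify each $G_a$ by a polynomial-size circuit, since (2) and (3) then give the claim. Write $u'=(k+2,a)$. Hard-wire $\sigma$, the lists, $\tau$, and Bob's replies to the messages in $\tau$. Alice reads only polynomially many bits of these replies. We can now simulate her up to and including her next message $m$. *Bob's reply to $m$ is not needed.* The circuit is built in three steps.

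1. By Fact 2, for each $i\in[M]$ there is a circuit that $\delta$-certifies
$$(y,m)\mapsto z\big(\tau m\mid\sigma[u\mapsto y][u'\mapsto\Lambda_{u'}[i]]\big).$$
2. Let $C$ accept $(y,m,g)$ if at least $(1-\delta)M$ of these circuits do. Then $C$ is a nondeterministic circuit that $\delta$-certifies $(y,m)\mapsto w(\tau m\mid\sigma[u\mapsto y],u')$.
3. Let $G'(y)$ count the pairs $(m,g)$ with $g\in[\Omega]$ for which $C$ accepts $(y,m,g)$. Then $G_a\le G'\le G_a/(1-\delta)$. A second application of Fact 2 gives a circuit that $\delta$-certifies $G'$, and hence $2\delta$-certifies $G_a$. ◁

*Following the chain.* Let $a_1=0^\ell$, and draw $a_2,\dots,a_R$ uniformly and independently. For each $k<R$, draw $y_k\sim\nu_{a_{k+1}}$ independently. Put $u_k=(k,a_k)$, and let $\sigma_k$ assign $y_j$ to $u_j$ for $j\le k$. For $0\le k\le R-1$, define
$$\Phi_k=\frac1\Omega\ \mathbb E\sum_{\tau\in\{0,1\}^{sk}}w(\tau\mid\sigma_k,u_{k+1}).$$
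We have $\Phi_0=1$. Given $\sigma_k$ and $u_{k+1}$, the address $a_{k+2}$ is still uniform. Summing Claim C over $\tau$ therefore gives $\Phi_{k+1}\ge(1-7\delta)\Phi_k-\delta$. By induction, $\Phi_{R-1}\ge1-8\delta(R-1)$.

Finally, complete $\sigma_{R-1}[u_R\mapsto y]$ by a uniform outcome. The resulting table is always closed if $y\sim\nu_\bot$, and always open if $y\sim\nu_{0^\ell}$.

Fix $\sigma_{R-1}$, $u_R$ and a sequence $\tau$ of $R-1$ messages. Let
$$F(y)=z(\tau\mid\sigma_{R-1}[u_R\mapsto y]),\qquad W=w(\tau\mid\sigma_{R-1},u_R).$$
Claim A gives $\mathbb E_{\nu_\bot}\min\{W,F\}\ge(1-2\delta)W$. Since Fact 2 certifies $F$, inequality (2) gives $\mathbb E_{\nu_{0^\ell}}F\ge(1-5\delta)W$.

In both experiments, Alice therefore sends $\tau$ with probability at least $(1-5\delta)\,\mathbb E\,w(\tau\mid\sigma_{R-1},u_R)/\Omega$. Summed over $\tau$, these common lower bounds give
$$(1-5\delta)\Phi_{R-1}\ge1-8\delta R=0.92.$$
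The verdict is a function of $\tau$, so the two acceptance probabilities differ by at most $0.08$. Correctness requires a difference of at least $1/3$, a contradiction. ∎

Taking $R$ constant shows that, under our assumption, every additional round strictly increases the power of polynomial-cost protocols.

**Packing the Layers.** Giving each layer its own variables would produce fewer than $n$ layers. Instead, we represent layers by *events*, so that they can all share one copy of the variables.

**Lemma 9.** *There are constants $c_0,c_1$ with the following property. Let $t$ be large, $\ell\le t$, and $R=v^q$ for a positive integer $v$. From a table $X$ one can compute in polynomial time an instance $\phi$ of $q\text{-}\mathrm{SAT}^{\mathsf{lin}}_{\mathsf{prob}}$ with*
$$d=2,\qquad n\le vt^{c_0},\qquad|\phi|\le B(Rt)^{c_1},$$
*which is satisfiable if $X$ is open and unsatisfiable if $X$ is closed.*

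*Proof.* Introduce the following binary variables:

- selectors $S_{h,e}$ for $h\in[q]$ and $e\in[v]$;
- a block $Y=(Y_1,\dots,Y_p)$ and an address $A=(A_1,\dots,A_\ell)$;
- the bits of $\ell$ witnesses for membership in $L$.

Add variables for the gates of a circuit on these inputs. One gate $O$ checks that, for every $i$, the $i$-th witness is valid for the string at position $(i,A_i)$ of $Y$. Further gates $J_{e,T,b}$ compute $S_{q,e}=1\wedge T=b$, for all $e\in[v]$, all $b\in\{0,1\}$ and all variables $T$ of $Y$ and $A$.

Identify each layer $k$ with a tuple $(k_1,\dots,k_q)\in[v]^q$. Let $E_k$ be the event $\bigwedge_{h\le q}S_{h,k_h}=1$, and define
$$\pi(k,T,b)=\Pr\Big(J_{k_q,T,b}=1\wedge\bigwedge_{h<q}S_{h,k_h}=1\Big).$$
This term has size $q$. If the gates are correct, it equals $\Pr(E_k\wedge T=b)$. The formula $\phi$ consists of:

1. the constraints of Observation 4, and $\Pr(O=1)=1$;
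2. $R\cdot\Pr(E_k)\ge1$ for every layer $k$;
3. $\pi(1,Y_j,1-X_{1,0^\ell}[j])\le0$ for every $j\in[p]$;
4. for every layer $k\ge2$, address $a$ and $j\in[p]$,
$$\pi\big(k,Y_j,1-X_{k,a}[j]\big)\ \le\ \sum_{i=1}^{\ell}\pi\big(k-1,A_i,1-a[i]\big).$$

There are $v\cdot\mathrm{poly}(t)$ variables and $O(n+R^2+RBp\ell)$ occurrences of terms, which gives the size bounds.

Suppose $X$ is open, with addresses $a_1,\dots,a_{R+1}$. Choose a layer $k$ uniformly at random. Set $S_{h,e}=1$ exactly if $e=k_h$, and set $Y=X_{k,a_k}$ and $A=a_{k+1}$. Supply valid witnesses and evaluate the gates. The events $E_k$ then partition the probability space into parts of measure $1/R$, and constraints 1–3 hold. In constraint 4, the left side is $0$ if $a=a_k$. Otherwise the right side is at least $1/R$, while the left side is at most $1/R$. So $\phi$ is satisfiable.

Now suppose that $X$ is closed and that $\phi$ has a model. We show by induction that $Y=X_{k,a_k}$ almost surely on $E_k$. For $k=1$ this is constraint 3.

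Assume it holds for $k-1$. The block $X_{k-1,a_{k-1}}$ points to $a_k$, so $O=1$ forces $A=a_k$ almost surely on $E_{k-1}$. The right side of constraint 4 then vanishes for $a=a_k$. Hence so does the left side for every $j$, which is the statement for $k$.

It follows that $Y$ is almost surely dead on $E_R$, and so $O=0$ there. But $E_R$ has positive probability by constraint 2. This contradicts constraint 1. ∎

**Theorem 10.** *Let $q\ge2$, $0<\varepsilon<1$ and $c\ge0$ be constants. Unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, $q\text{-}\mathrm{SAT}^{\mathsf{lin}}_{\mathsf{prob}}$ has no randomized protocol with $O(n^{q-\varepsilon}\log^c|\phi|)$ rounds and cost $O(|\phi|^{1-\varepsilon}n^c)$, even if $d=2$. In particular, it has no polynomial kernel with respect to $n+d$.*

*Proof.* Suppose there is such a protocol. Choose a positive integer $\kappa$ with $(\kappa+c_0)(q-\varepsilon)\le\kappa q-1$. Set $v=t^\kappa$, $R=v^q$ and $\ell=\lceil\beta\log_2t\rceil$, where the constant $\beta$ is fixed below. Given a table, Alice applies Lemma 9 and runs the protocol.

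Since $n\le t^{\kappa+c_0}$ and $|\phi|=\mathrm{poly}(t)$, the number of rounds is $O((R/t)\log^ct)$. This is at most $R-1$ for large $t$.

Pad the conversation to exactly $R-1$ messages of a common length $s$. For large $t$ we can take $s\le B^{1-\varepsilon}t^{c_2}$, where the constant $c_2$ does not depend on $\beta$. Choose $\beta$ with $\varepsilon\beta>c_2+6\kappa q$. Then $B\ge10^{11}R^6s$ for large $t$, contradicting Theorem 8. ∎

## 6 Concluding Remarks

Linear probabilistic formulas can be decided after revealing only polynomially many bits, but finding those bits takes a long conversation. Up to lower-order factors, its length equals the Helly bound on the number of constraints that matter. We close with three questions.

- **Deterministic Protocols.** Theorem 6(a) uses polynomially many rounds, but we reach the exponent $q$ only with randomness. Can a deterministic protocol reach it too?
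- **Many Parallel Queries.** Theorem 10 limits the total communication. It does not cover Turing kernels that make $|\phi|$ or more small queries. How many adaptive rounds do these need?
- **Further Applications.** Theorem 8 does not mention probabilities. It may give tight round bounds for other problems that are solved by alternating between constraint generation and an exact solver.
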